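# Optimal numbers of subgradients and projections for split feasibility problems involving paramonotone equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an equilibrium point whose image under a linear map solves a Lipschitz convex program. The feasible set is bounded. On its $r$-neighborhood, the bifunction is monotone, is convex and Lipschitz in its second variable, and is accessed through diagonal subgradients. In an infinite-dimensional Hilbert space, with both tolerances of order $\varepsilon$, we prove that $\Theta(\varepsilon^{-4})$ subgradients are necessary and sufficient. Among methods using this order of subgradients, the optimal number of projections is $\Theta(\min\{\varepsilon^{-4},\varepsilon^{-2}+r^{-2}\})$. The upper bounds are deterministic. The lower bounds hold for randomized methods and for consistent paramonotone problems. We also show that, in a range of small $r$, additional subgradients can replace projections.

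**MSC:** 47H05; 65K15; 90C33; 90C60

**Keywords:** Split feasibility problem; Equilibria; Oracle complexity; Metric projection

## 1 Introduction and the problem statement

Let $H$ and $H_2$ be real Hilbert spaces, let $C\subset H$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H\to H_2$ be a nonzero bounded linear operator. The *split feasibility problem* [5] asks for a point of $C$ that $A$ maps into $Q$. The *equilibrium problem* [2] for a bifunction $f$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We write $\mathrm{Sol}(EP)$ for its solution set. For a convex function $g$, the two problems combine as follows.

**Problem 1.1** Find $x^*\in \mathrm{Sol}(EP)$ such that $Ax^*$ minimizes $g$ over $Q$.

Yen et al. [15] treated paramonotone $f$ and $Q=H_2$ by a method with two projections onto $C$ per subgradient. Dong et al. [7] added the constraint $Q$. Since projections can be expensive, they also extended $f$ beyond $C$ and used the extension to remove one of the two projections.

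This suggests a quantitative question. How many subgradients and projections does Problem 1.1 require in total, and how far must $f$ be extended to save more than a constant factor?

Suppose that $\operatorname{diam}C\le D$, and put $C_r=\{x:\operatorname{dist}(x,C)\le r\}$. We assume the following.

(A1) For $x\in C_r$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and $M$-Lipschitz on $C_r$.

(A2) $f(x,y)+f(y,x)\le0$ for all $x,y\in C_r$.

(A3) A map $F:C_r\to H$ satisfies $\|F(x)\|\le M$ and $f(x,y)\ge\langle F(x),y-x\rangle$ for all $x,y\in C_r$.

(A4) $\mathrm{Sol}(EP)\neq\emptyset$, and $\psi:H\to\mathbb R$ is convex and $1$-Lipschitz.

The function $\psi$ encodes the second half of the problem. We call $x\in C$ an *$(\varepsilon,\delta)$-solution* if

$$\operatorname{gap}(x):=\sup_{y\in C}f(y,x)\le\varepsilon,\qquad \psi(x)\le\inf_{\mathrm{Sol}(EP)}\psi+\delta .$$

For an $L$-Lipschitz $g$, take

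$$\psi(x)=\frac{g(Ax)+(L+1)\operatorname{dist}(Ax,Q)}{(2L+1)\|A\|}.$$

If Problem 1.1 is solvable, the condition on $\psi(x)$ bounds both $g(Ax)-\min_Qg$ and $\operatorname{dist}(Ax,Q)$ by $(2L+1)\|A\|\delta$.

For positive integers $T,N$, a *$(T,N)$-method* is a measurable, possibly randomized procedure that is given $M,D,r,\varepsilon,\delta,\psi$ and a point $x^0\in C$. It evaluates $F$ at most $T$ times and the metric projection $P_C$ at most $N$ times. On every instance satisfying (A1)–(A4), it returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$. Evaluating $F$ outside $C_r$ counts as failure. All other computations are free.

**Theorem 1.1** *Let $H$ be infinite-dimensional, $0\le r\le D$, $0<\delta\le D$ and $0<\varepsilon\le M\delta/100$. Put*

$$\kappa=\frac{MD^2}{\varepsilon\delta}.$$

*The following hold with absolute constants, where $D/0=\infty$.*

(i) *There is a deterministic $(T,N)$-method with*
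$$T=O(\kappa^2),\qquad N=O\big(\min\{\kappa^2,\ \kappa+D^2/r^2\}\big).$$

(ii) *Every $(T,N)$-method satisfies*
$$T=\Omega(\kappa^2),\qquad N=\Omega(\kappa),\qquad N=\Omega\Big(\min\Big\{\kappa^2,\ \frac{\kappa^4}{T^2}\,\frac{D^2}{r^2}\Big\}\Big).$$
*This remains true if the method need only handle solvable instances of Problem 1.1 in which $f$ is strictly monotone (hence paramonotone), $H_2=\mathbb R$ and $g=0$.*

(iii) *If $D\sqrt{\log\kappa}/\kappa\le r\le D/\sqrt\kappa$, there is a deterministic $(T,N)$-method with $N=O(\kappa)$ and $T=O(D^4/r^4)$.*

By (i) and (ii), methods with the optimal order $\kappa^2$ of subgradients have the following optimal projection counts. The middle column takes $M=D=1$ and $\delta\asymp\varepsilon$, and ignores constants.

| Extension radius | Special case | Projections |
|---|---|---|
| $r\le D/\kappa$ | $r\le\varepsilon^2$ | $\Theta(\kappa^2)$ |
| $D/\kappa\le r\le D/\sqrt\kappa$ | $\varepsilon^2\le r\le\varepsilon$ | $\Theta(D^2/r^2)$ |
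| $D/\sqrt\kappa\le r\le D$ | $r\ge\varepsilon$ | $\Theta(\kappa)$ |

Part (iii) shows that the restriction on subgradients cannot be dropped from this table. Taking $\delta=D$ gives the corresponding results for the equilibrium problem alone, with $\kappa=MD/\varepsilon$.

The closest earlier results are upper bounds. Kaushik and Yousefian [9] obtained the order $\varepsilon^{-4}$ for optimization over the solutions of a bounded monotone variational inequality. We use their regularization idea, and (ii) shows that the exponent $4$ is optimal under (A1)–(A4). The classical lower bound [12] gives only $\varepsilon^{-2}$.

For convex minimization, Thekumparampil et al. [14] use $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$ subgradients, evaluated in a ball containing $C$. Sliding methods for variational inequalities [10, 11] can be applied similarly to a penalty $\operatorname{dist}(\cdot,C)^2$. Thus the cases $r=0$ and $r\asymp D$ of (i) follow essentially from known ideas. To our knowledge, the intermediate radii, part (iii) and the lower bounds are new.

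Section 2 collects auxiliary facts. Section 3 presents the algorithms and proves (i) and (iii). Section 4 proves (ii).

## 2 Preliminaries

We write $N_C$ for the normal cone of $C$. By (A2) and (A3), $F$ is monotone and

$$f(y,x)\le\langle F(x),x-y\rangle\qquad(x,y\in C_r).\tag{1}$$

**Lemma 2.1** ([1]) *A nonempty monotone subset of $H\times H$ whose second components have norm at most $R$ lies in the graph of a maximal monotone operator $\hat F$ with domain $H$ and values of norm at most $R$. For bounded $C$, the operator $\hat F+N_C$ has a zero.*

This is the Debrunner–Flor extension theorem applied to the inverse, combined with the sum theorem and the surjectivity of maximal monotone operators with bounded domain.

For a maximal monotone operator $\mathcal B$, a point $a$ and $\theta>0$, let $z^\circ$ solve $0\in\mathcal Bz+\theta(z-a)$. Put $v^\circ=\theta(a-z^\circ)$ and $Y(\theta,a)=\|v^\circ\|$.

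**Lemma 2.2**

(i) *$Y(\theta,a)\le Y(2\theta,a)\le2Y(\theta,a)$, and $Y(\theta,a)\le\theta\|a-z^*\|$ for every zero $z^*$ of $\mathcal B$.*

(ii) *If $\langle v-v^\circ,z-z^\circ\rangle\ge-d$ with $d\ge0$, then $Y(\theta,a)\le\|v\|+\theta\|z-a\|+\sqrt{\theta d}$.*

*Proof* Let $Y_1=Y(\theta,a)$ and $Y_2=Y(2\theta,a)$. Monotonicity and the Cauchy–Schwarz inequality give $(Y_2-Y_1)(2Y_1-Y_2)\ge0$. Also $\langle v^\circ,z^\circ-z^*\rangle\ge0$. These two inequalities give (i). With $b=\theta(z-a)$, the hypothesis of (ii) reads
$$\|v^\circ-\tfrac12(v-b)\|^2\le\|\tfrac12(v+b)\|^2+\theta d,$$
and (ii) follows. □

For the rest of this section let $M=1$, and let $\hat F$ extend $F$ as in Lemma 2.1.

**Definition 2.1** A pair $(x,u)$ is an *$\eta$-average* if it is a finite convex combination $\sum\pi_i(x_i,F(x_i))$ with $x_i\in C_r$ and $\sum\pi_i\langle F(x_i),x_i-x\rangle\le\eta$.

Averaging the monotonicity inequalities, as in the transportation formula [3], shows that an $\eta$-average and an $\eta'$-average satisfy

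$$\langle u-u',x-x'\rangle\ge-\eta-\eta'.\tag{2}$$

The same holds with $\eta'=0$ when $u'\in\hat Fx'$. By (1) and convexity, an $\eta$-average also satisfies

$$f(y,x)\le\langle u,x-y\rangle+\eta\qquad(y\in C).\tag{3}$$

**Lemma 2.3** *Let $\lambda\ge1$, $2\le k\le3$, $0<\rho\le1$ and $c\in H$. Let $x^\circ$ solve $0\in\lambda\hat Fx+k(x-c)$. Suppose that a point $x$ with $\|x-x^\circ\|\le9$ is given, and that the closed ball of radius $18$ about $x$ lies in $C_r$. Then $O(\lambda^2/\rho)$ evaluations of $F$, with no projection, produce a $(\rho/\lambda)$-average $(x^+,u^+)$ with*
$$\|\lambda u^++k(x^+-c)\|^2\le\rho.$$

*Proof* Put $i_0=\lceil4\lambda^2\rceil$ and $K=81i_0$. Starting from $x_{i_0}=x$, define
$$G_i=\lambda F(x_i)+k(x_i-c),\qquad x_{i+1}=x_i-\gamma_iG_i,\qquad\gamma_i=\frac1{ki}.$$
We show by induction that $\|x_i-x^\circ\|^2\le K/i$. This bound implies that $x_i\in C_r$ and $\|G_i\|/k\le\lambda+9\le\sqrt K$. Since $\langle G_i,x_i-x^\circ\rangle\ge k\|x_i-x^\circ\|^2$, we get
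$$\|x_{i+1}-x^\circ\|^2\le\Big(1-\frac2i\Big)\frac Ki+\frac K{i^2}\le\frac K{i+1}.$$

Let $t=\lceil144K/\rho\rceil$. Let $(x^+,u^+)$ be the average of $(x_i,F(x_i))$ over $t\le i<2t$ with weights $\gamma_i/\Gamma$, where $\Gamma=\sum\gamma_i\ge1/6$. Then $\lambda u^++k(x^+-c)=(x_t-x_{2t})/\Gamma$ has squared norm at most $144K/t\le\rho$. Moreover,
$$\lambda\sum\gamma_i\langle F(x_i),x_i-x^+\rangle\le\sum\gamma_i\langle G_i,x_i-x^+\rangle\le\tfrac12\|x_t-x^+\|^2+\tfrac12\sum\gamma_i^2\|G_i\|^2\le\frac{5K}{2t},$$
which is at most $\Gamma\rho$. □

## 3 Algorithms and convergence analysis

We first treat the equilibrium problem alone, in units where $M=1$ and $r\ge50$. For $\lambda\ge1$, the operator

$$\mathcal B_\lambda(x,p)=\big(\lambda\hat Fx+p,\ N_C^{-1}p-x\big)$$

is maximal monotone on $H\times H$, being a product of maximal monotone operators plus a bounded skew linear map. By Lemma 2.1, it has a zero $z^*_\lambda=(x^*,-\lambda u^*)$, where $x^*\in C$ and $u^*$ do not depend on $\lambda$, and $\|u^*\|\le1$.

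A *state* consists of an $\eta$-average $(x,u)$, a point $y\in C$ and a vector $p\in N_C(y)$. Its *position*, *value* and *defect* are

$$z=(x,p),\qquad v=(\lambda u+p,\ y-x),\qquad d=\lambda\eta .$$

Since $\operatorname{dist}(x,C)\le\|v\|$, we can stay near $C$ by keeping the value bounded at every step.

Given $\theta\in(0,1]$ and an anchor $a=(a',a'')$, the *residual* of a state is $w=v+\theta(z-a)$. By (2), any two states satisfy

$$\langle v_1-v_2,z_1-z_2\rangle\ge-d_1-d_2,\tag{4}$$

and therefore

$$\|v_1-v_2\|^2+\theta^2\|z_1-z_2\|^2\le\|w_1-w_2\|^2+2\theta(d_1+d_2).\tag{5}$$

Both inequalities also apply to points of the graph of $\mathcal B_\lambda$, with defect $0$. Put $\sigma=1/20$ and $\beta=10^{-5}$.

### 3.1 The inner algorithm

The first routine is an inexact version of the Chambolle–Pock iteration [6]. We analyze it in the proximal form of [8].

**Algorithm 3.1** Given $\lambda,\theta,a$ and a state, repeat the following steps $\lceil50/\theta\rceil$ times.

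*Step 1.* Compute $(x^+,u^+)$ by Lemma 2.3, starting from $x$, with
$$k=2+\theta,\qquad c=(2x+\theta a'-p)/k,\qquad\rho=\beta\theta.$$

*Step 2.* Put $b=2x^+-x+2p+\theta a''$, and compute $y^+=P_Cb$ and $p^+=(b-y^+)/k$. The new state is $(x^+,u^+,y^+,p^+)$.

**Lemma 3.1** *Suppose that the input state has $\|v\|\le4$, $\theta\|z-a\|\le5$ and $d\le1$. Then Algorithm 3.1 evaluates $F$ only in $C_{50}$. It uses $O(1/\theta)$ projections and $O(\lambda^2/\theta^2)$ evaluations, and its output has $\|w\|\le\sigma$ and $d\le\sigma^2$.*

*Proof* Let $V=\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix}$, so that $I\le V\le3I$. Write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm defined by $V^{-1}$. Whenever Lemma 2.3 applies, Steps 1 and 2 give
$$w^++V(z^+-z)=e,\qquad\|e\|^2\le\beta\theta,\qquad d^+\le\beta\theta.$$
By (4), $\langle w^+-w,z^+-z\rangle\ge\theta\|z^+-z\|^2-d-d^+$. Hence
$$(w^+-w,\,w^+-e)\le-\tfrac\theta3|w^+-e|^2+d+d^+ .$$
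Twice the left side is at least $|w^+|^2-|w|^2-|e|^2$. Also $2|w^+-e|^2\ge|w^+|^2-2|e|^2$. Therefore
$$(1+\theta/3)|w^+|^2\le|w|^2+2|e|^2+2d+2d^+ .$$
The input has $\|w_0\|\le9$ and $d_0\le1$, so after $j$ repetitions
$$|w_j|^2\le83(1+\theta/3)^{-j}+18\beta.\tag{6}$$

It remains to check, by induction, that Lemma 2.3 applies at the next repetition. By (6), $\|w_j\|\le16$. Comparing with the input state in (5) gives $\|v_j\|\le30$, so $x_j\in C_{30}$. The vector $\lambda u_j+k(x_j-c)$ is the first component of $w_j$. Thus (2) gives
$$2\|x_j-x^\circ\|^2\le16\|x_j-x^\circ\|+1,$$
and so $\|x_j-x^\circ\|\le9$, as required.

At $j=\lceil50/\theta\rceil$, inequality (6) gives $\|w_j\|^2\le3\big(83(3/4)^{50}+18\beta\big)\le\sigma^2$. The counts follow from Lemma 2.3. □

### 3.2 The main algorithm

The anchor is updated by the hybrid extragradient step of Solodov and Svaiter [13]. We accept this step only when the value is small, and otherwise we weaken the regularization. The extra work is then paid for by a decrease in the distance to $z_\lambda^*$.

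**Algorithm 3.2** Choose powers of two $\bar\lambda\ge1$ and $\bar\theta\le1$, and put
$$n=D^2+\bar\lambda^2+\bar\theta^{-2}(1+\log_2\bar\lambda).$$
Start with $\lambda=1$, $\theta=\bar\theta$, $a=(x^0,0)$ and the state $(x^0,F(x^0),x^0,0)$.

*Step 1.* Update the state by a call to Algorithm 3.1.

*Step 2 (rejection).* If $\|v\|>1$, halve $\theta$ and return to Step 1.

*Step 3 (acceptance).* Otherwise replace $a$ by $a^+=a-v/\theta$. If $\lambda=\bar\lambda$, record the state with weight $1/\theta$. Once the total recorded weight is at least $\bar\theta n$, stop and return the weighted mean $\bar y$ of the recorded points $y$.

*Step 4.* If $\theta<\bar\theta$, double $\theta$. Otherwise, if $\lambda<\bar\lambda$, double $\lambda$, $p$ and $a''$. Return to Step 1.

**Theorem 3.1** *Assume* (A1)–(A3) *with $M=1$ and $r\ge50$. Algorithm 3.2 evaluates $F$ only in $C_{50}$, and stops after $O(\bar\theta n)$ projections and $O(\bar\lambda^2n)$ evaluations. Its output $\bar y\in C$ satisfies $\operatorname{gap}(\bar y)\le c_0/(\bar\lambda\bar\theta)$, where $c_0$ is an absolute constant.*

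*Proof* *Claim 1. At every call, the hypotheses of Lemma 3.1 hold and $Y(\theta,a)\le3$, where $Y$ refers to $\mathcal B_\lambda$.*

This holds initially by Lemma 2.2(ii). If it holds at some call, then by (5) the output satisfies
$$\|v-v^\circ\|\le2\sigma,\qquad\theta\|z-z^\circ\|\le2\sigma.\tag{7}$$
In particular, $\|v\|\le4$ and $\theta\|z-a\|\le5$. A rejection preserves these bounds, and by Lemma 2.2(i) it does not increase $Y$.

After an acceptance, $z-a^+=w/\theta$. So after Step 4 we have $\|v\|\le2$, $\theta\|z-a\|\le2\sigma$ and $d\le2\sigma^2$. Lemma 2.2(ii) then gives $Y\le3$.

*Claim 2. The sum of $\theta^{-2}$ over all calls is $O(n)$, and $\|a-z_\lambda^*\|^2=O(n)$ throughout.*

At an acceptance, every $z'\in H\times H$ satisfies the identity
$$\|a^+-z'\|^2=\|a-z'\|^2-\frac2\theta\langle v,z-z'\rangle+\frac{\|w\|^2}{\theta^2}-\|z-a\|^2.\tag{8}$$
Together with (4), this yields
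$$\|a^+-z^*_\lambda\|^2\le\|a-z_\lambda^*\|^2+3\sigma^2\theta^{-2}-\|z-a\|^2.\tag{9}$$

Call an acceptance a *turn* if the preceding call was rejected. Every run of rejections ends in a turn, by (7) and the bound $Y(\theta,a)\le\theta\|a-z_\lambda^*\|$. At a turn, the preceding rejection shows that $Y(2\theta,a)\ge1-2\sigma$. By Lemma 2.2(i) and (7),
$$\theta\|z-a\|\ge\tfrac12-3\sigma\ge\tfrac13.\tag{10}$$

Consider the calls up to any given acceptance, and let $U$ be the sum of $\theta^{-2}$ over the turns among them. We split the sum of $\theta^{-2}$ over these calls into three parts.

- There are at most $\log_2\bar\lambda+\bar\theta^2n+1$ acceptances with $\theta=\bar\theta$. They contribute at most $2n$.
- The other acceptances form runs that start with a turn and along which $\theta$ doubles. They contribute at most $4U/3$.
- The rejections form runs along which $\theta$ halves, each followed by a turn. They contribute at most $U/3$.

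Just before $\lambda$ is doubled, $\|a''\|\le\|p\|+\sigma/\bar\theta\le\lambda+1+\sigma/\bar\theta$. So the doubling increases $\|a-z_\lambda^*\|^2$ by $O(\lambda^2+\bar\theta^{-2})$, and these increases total $O(n)$. Initially $\|a-z_1^*\|^2\le D^2+1$. Summing (9) and using (10), we obtain
$$\|a-z_\lambda^*\|^2+U/9\le O(n)+4\sigma^2U .$$
Since $4\sigma^2<1/9$, the claim follows. In particular, the algorithm stops. The stated counts follow from Lemma 3.1 and $\theta^{-1}\le\bar\theta\,\theta^{-2}$.

*Claim 3. The output satisfies the gap estimate.*

Let $z'=(y',p')$ with $y'\in C$ and $\|p'\|\le\bar\lambda$. For a recorded state, (3) and $p\in N_C(y)$ give
$$\langle v,z-z'\rangle=\bar\lambda\langle u,x-y'\rangle+\langle p,y-y'\rangle+\langle p',x-y\rangle\ge\bar\lambda f(y',x)-d+\langle p',x-y\rangle .$$
By Claim 2, $\|a-z'\|^2=O(n)$ at the first recorded call. Sum (8) over the recorded calls and divide by their total weight, which is at least $\bar\theta n$. With $\bar x$ the weighted mean of the points $x$, convexity gives
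$$\bar\lambda f(y',\bar x)+\langle p',\bar x-\bar y\rangle\le c_0/\bar\theta .$$
Maximize over $p'$ and use $f(y',\bar y)\le f(y',\bar x)+\|\bar x-\bar y\|$. □

### 3.3 Proof of Theorem 1.1(i) and (iii)

Put $\omega=\varepsilon/(2D)$ and
$$\tilde f(x,y)=f(x,y)+\omega\big(\psi(y)-\psi(x)\big).$$
This bifunction satisfies (A1)–(A3) with $2M$ in place of $M$. Suppose that $x\in C$ has $\tilde f$-gap at most $\omega\delta$. Then $f(y,x)\le\omega\delta+\omega D\le\varepsilon$ for all $y\in C$. For $y\in\mathrm{Sol}(EP)$ we have $f(y,x)\ge0$, and so $\psi(x)-\psi(y)\le\delta$. Hence $x$ is an $(\varepsilon,\delta)$-solution.

If $r\le D/\kappa$, apply the projected subgradient method to $\tilde f$, with $T$ steps of size $D/(2M\sqrt T)$. By (1) and the classical estimate [12], the mean iterate has $\tilde f$-gap at most $2MD/\sqrt T$. So $T=N=O(\kappa^2)$ suffices, which proves (i) in this case.

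For the remaining cases, rescale lengths by $r/50$ and rescale $\tilde f$ to have Lipschitz constant $1$. The diameter bound becomes $D_1=50D/r$, and the required gap becomes $D_1/(4\kappa)$. Let $\bar\lambda\ge1$ be the least power of two with $\bar\lambda\bar\theta\ge4c_0\kappa/D_1$.

For (i), we may decrease $r$ so that $D/\kappa\le r\le D/\sqrt\kappa$. Take $\bar\theta=1$. Then $\bar\lambda=O(\kappa/D_1)=O(D_1)$ and $n=O(D_1^2)$. Theorem 3.1 gives $N=O(D_1^2)$ and $T=O(\kappa^2)$.

For (iii), take $\bar\theta\asymp\kappa/D_1^2$. Then $\bar\lambda=O(D_1)$. Since $D_1^2\log\kappa=O(\kappa^2)$, we again have $n=O(D_1^2)$. Hence $N=O(\kappa)$ and $T=O(D_1^4)$. □

## 4 Lower bounds

By scaling, assume $M=4$ and $D=6$. Then $\kappa=144/(\varepsilon\delta)$ and $\varepsilon\le\delta/25$. A method for a given radius is also a method for every larger radius, so we may assume $r>0$.

We construct monotone maps whose coordinates can be discovered only gradually. We then turn these maps into hard split problems.

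**Definition 4.1** A *barrier of depth $s>0$* for $(T,N)$ consists of the following data, given for all sufficiently small $\alpha>0$.

- A space $\mathbb R^m$, with $m$ independent of $\alpha$, whose coordinates include pairs $(p_j,q_j)$. Put $K=\{x:|p_j-q_j|\le2\alpha\text{ for all }j\}$.
- A monotone Borel map $G:\mathbb R^m\to\mathbb R^m$ with $\|G(x)\|\le1$ for all $x$.
- Vectors $x^*\in K$ and $u^*\in-N_K(x^*)$ with $\|x^*\|\le2$ and $\|u^*\|\le1$.
- A rule specifying an increasing set of *open* coordinates, which depends only on the sequence of call types (evaluation or projection) so far. The other coordinates are *closed*.

Along every sequence of at most $T$ evaluations and $N$ projections, we require two properties.

(B1) At a projection, each pair $(p_j,q_j)$ is either entirely closed before the call or entirely open after it.

(B2) At an evaluation, call $x$ *admissible* if $\|x\|\le9$, $|p_j-q_j|\le2r+2\alpha$ for all $j$, and every coordinate closed before the call has modulus at most $\alpha$. For admissible $x$, the vector $G(x)$ vanishes on the coordinates still closed after the call, and it is unchanged when those coordinates of $x$ are set to zero. Moreover,
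$$\langle G(x)-u^*,x-x^*\rangle\ge s.$$

### 4.1 Two barriers

In the first barrier, a block of coordinates is passed either by $t$ evaluations or with the help of a projection.

**Lemma 4.1** *Let $n,t$ be positive integers with $T+N(t-1)\le nt$. Put $a=16r\sqrt n$ and $\Lambda^2=n+nt\min\{a,1\}$. Then there is a barrier of depth $1/(4\Lambda)$.*

*Proof* Use coordinates $p_j,q_j$ for $j\le n$ and $w_i$ for $i\le nt$. Split the indices $i$ into consecutive blocks $I_1,\dots,I_n$ of length $t$. Define the concave functions
$$b_j(x)=\sqrt n\,p_j+\frac a{16},\qquad c_j(x)=\sqrt{nt}\,\min_{i\in I_j}(w_i+3\alpha i),$$
and collect them in a vector $h(x)\in\mathbb R^{2n}$. Let $\nabla c_j$ denote the supergradient given by the least minimizing index.

Let $P$ be the polytope of nonnegative vectors $\phi=(\beta_j,\gamma_j)_{j\le n}$ with $\gamma_j\le a$ and $\sum_jm_j=1$, where $m_j=\beta_j+\gamma_j$. For either index $o$ of the $j$th pair of weights, set
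$$(B\phi)_o=\sum_{i<j}m_i+\frac{m_j}2+\frac{\phi_o}4 .$$
Then $\langle B\phi,\phi\rangle=\frac12(\sum m_j)^2+\frac14\|\phi\|^2$ on all of $\mathbb R^{2n}$. Hence there is a unique $\phi=\phi(x)\in P$ with
$$\langle h(x)+B\phi,\ \phi'-\phi\rangle\ge0\qquad(\phi'\in P).\tag{11}$$
Define
$$G(x)=-\Lambda^{-1}\sum_j\big(\beta_j\nabla b_j+\gamma_j\nabla c_j(x)\big).$$
The gradients are orthogonal and $\sum\gamma_j^2\le\min\{a,1\}$, so $\|G(x)\|\le1$. By concavity,
$$\Lambda\langle G(x),x-x'\rangle\ge\langle\phi(x),h(x')-h(x)\rangle.\tag{12}$$
By (11), $\langle\phi(x)-\phi(x'),h(x)-h(x')\rangle\le0$. Together with (12), this shows that $G$ is monotone.

The opening rule uses a counter $k$, initially $0$. An evaluation increases $k$ by one. A projection rounds $k$ up to a multiple of $t$ and then opens $q_j$ for $j\le k/t$. At all times, $w_1,\dots,w_k$ are open, as is $p_j$ for every block meeting $\{1,\dots,k\}$. Thus (B1) holds, and $k$ never exceeds $nt$.

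Consider an evaluation with counter $k$ before the call, and let $I_J$ contain $k+1$. The coordinate $q_J$ is closed, so an admissible $x$ has $p_J\le2r+3\alpha$. Put $\chi=\sqrt{nt}\,\alpha(3k+4)$. For small $\alpha$,
$$\chi\le\tfrac14,\qquad c_J\le\chi,\qquad b_J\le a/4,\qquad b_j,c_j\ge\chi\quad(j>J).\tag{13}$$
Also, the minimum defining $c_J$ is attained only at indices $i\le k+1$.

Solve (11) with the weights restricted to $j\le J$. Call $(h+B\phi)_o$ the *cost* of the index $o$. The optimality conditions provide a multiplier $\omega$ such that every positive weight has cost at most $\omega$, and every weight with $j\le J$ has cost at least $\omega$ unless it is a $\gamma_j$ equal to $a$. There are two cases.

- If $\gamma_J<a$, then $\omega\le c_J+1-m_J/2+\gamma_J/4\le1+\chi$.
- If $\gamma_J=a$, then $\omega\le b_J+1-m_J/2+\beta_J/4\le b_J+1-a/4\le1$.

By (13), every index with $j>J$ has cost at least $1+\chi\ge\omega$. So the restricted solution, extended by zero, is $\phi(x)$. The same argument applies after the coordinates that remain closed are set to zero. This proves the first assertion of (B2).

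Finally, let $u^*=0$, and let $x^*$ have $p_j=q_j=n^{-1/2}$ and $w_i=(nt)^{-1/2}$. All entries of $h(x^*)$ are at least $1$, while
$$\langle\phi,h(x)\rangle\le\omega-\langle B\phi,\phi\rangle\le\tfrac12+\chi\le\tfrac34.$$
By (12), $\langle G(x),x-x^*\rangle\ge1/(4\Lambda)$. □

The second barrier can be passed only by projections.

**Lemma 4.2** *For all $T$ and $N$, there is a barrier of depth $1/(1620(N+1))$.*

*Proof* Let $n=324(N+1)$, and use coordinates $p_j,q_j$ for $j\le n$. Put
$$\ell_j(x)=-p_j-\sum_{i<j}(p_i-q_i),\qquad G(x)=\nabla\ell_{j(x)}/\sqrt{2n},$$
where $j(x)$ is the least maximizer of $\ell_j(x)-3\alpha j$. Then $G$ is a subgradient selection of a convex function, and $\|G(x)\|\le1$.

After $k$ projections, let $p_1,\dots,p_{k+1}$ and $q_1,\dots,q_k$ be open. Then (B1) holds. Since $\ell_{j+1}-\ell_j=q_j-p_{j+1}$, we have $j(x)\le k+1$ whenever the closed coordinates have modulus at most $\alpha$. This gives the first assertion of (B2).

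Let $x^*$ have $p_j=n^{-1/2}$ and $q_j=p_j-2\alpha$, and put
$$u^*=-\frac1{\sqrt{2n}}\sum_i\Big(1-\frac in\Big)(e_{p_i}-e_{q_i})\in-N_K(x^*).$$
For admissible $x$,
$$\begin{aligned}\sqrt{2n}\,\langle G(x),x-x^*\rangle&\ge\frac1n\sum_j\big(\ell_j(x)-\ell_j(x^*)\big)-5\alpha n\\&=\sqrt{2n}\,\langle u^*,x-x^*\rangle+\frac1{\sqrt n}-\frac1n\sum_jp_j-5\alpha n .\end{aligned}$$
Here $\frac1n\sum p_j\le9\sqrt{N+1}/n+\alpha=1/(2\sqrt n)+\alpha$. For small $\alpha$, we obtain the depth $1/(5n)$. □

### 4.2 From barriers to split problems

The next lemma produces the product $\varepsilon\delta$. A depth of this order conceals two points: an exact solution of the split problem, and a point witnessing that the output has gap greater than $\varepsilon$. We hide coordinates by a random rotation, a standard device in oracle lower bounds (see [4]).

**Lemma 4.3** *If a barrier of depth $s\ge12\varepsilon\delta$ exists for $(T,N)$, then there is no $(T,N)$-method, even for the restricted class in Theorem 1.1*(ii).

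*Proof* *Step 1: the instance.* Let $E\subset H$ be a subspace of large finite dimension. Fix $m+2$ orthonormal vectors in $E$, and denote the corresponding coordinates of $z\in H$ by $(x,\xi,\zeta)\in\mathbb R^m\times\mathbb R\times\mathbb R$. We also use triples to denote vectors in their span. Put
$$C=\{z\in E:\|z\|\le3,\ x\in K\},\qquad x^0=0,\qquad Az=\xi,\qquad g=0 .$$
Then $\psi(z)=\operatorname{dist}(\xi,Q)$. We choose $Q$ and two numbers $\mu,\nu$ as follows.

- If $\delta\le1/2$, let $Q=[2\delta,\infty)$, $\mu=3\varepsilon/\delta$ and $\nu=0$.
- If $\delta>1/2$, let $Q=\mathbb R$, $\mu=0$ and $\nu=3\varepsilon$.

Let $W$ be the set of $z\in C_r$ such that $|\zeta|\le\alpha$ and $x$ is admissible at some evaluation of some permitted call sequence. Assign to $z\in W$ the value $\Phi(z)=(G(x),\mu\xi,0)$. This assignment is monotone.

Assign to $z'=(x^*,-1,1)\in C$ the value $u'=(u^*,\mu,\mu-\nu)$. For $z\in W$ and small $\alpha$,
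$$\langle\Phi(z)-u',z-z'\rangle\ge s+\mu\xi^2-\mu\zeta-\nu(1-\zeta)\ge s/4.\tag{14}$$

If $\delta\le1/2$, we add the point $z^*=(x^*,2\delta,-3\delta)\in C$. With $u^\circ=(u^*,0,0)$, we have, for $z\in W$,
$$\langle\Phi(z)-u^\circ,z-z^*\rangle\ge s-\mu\delta^2\ge\frac{3s}4,\qquad\langle u'-u^\circ,z'-z^*\rangle=\mu\delta>0.\tag{15}$$
Assign to $z^*$ the value $u^\circ-\rho z^*$. Since $W$ is bounded, (14) and (15) show that the whole assignment is monotone for small $\rho>0$.

In both cases the assigned values have norm at most $2$. Extend the assignment to $\hat F$ by Lemma 2.1, and put
$$f(z,y)=\max_{u\in\hat Fz}\langle u+\rho z,\ y-z\rangle,$$
with $\rho>0$ small. Let $F$ be a selection of $\hat F+\rho I$ that equals $\Phi+\rho I$ on $W$. Then (A1)–(A4) hold, and
$$f(z,y)+f(y,z)\le-\rho\|z-y\|^2 .$$
If $\delta\le1/2$, then $z^*$ solves Problem 1.1, because $-u^\circ\in N_C(z^*)$ and $Az^*\in Q$. If $\delta>1/2$, Problem 1.1 is solvable by Lemma 2.1.

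*Step 2: no $(\varepsilon,\delta)$-solution has $|\zeta|\le\alpha$.* Suppose that $z$ is such a solution. If $\delta\le1/2$, the condition on $\psi$ gives $\xi\ge\delta$. Since $\langle u^*,x-x^*\rangle\ge0$, in both cases
$$f(z',z)\ge\mu(\xi+\zeta)+\nu(1-\zeta)-18\rho>\varepsilon$$
for small $\alpha$ and $\rho$. This is a contradiction.

*Step 3: hiding the coordinates.* Rotate the instance by a Haar-distributed orthogonal map of $E$ that fixes the $\xi$-vector, extended by the identity on $E^\perp$. The data given to the method do not change. Regard $\xi$ as always open and $\zeta$ as always closed.

We simulate the method, within its budgets, using the following answers.

- For an evaluation at $z$, return $\Phi(z)+\rho z$, with the coordinates that remain closed set to zero in both the argument and the value of $G$.
- For a projection, project onto the larger set obtained from $C$ by keeping the constraint $|p_j-q_j|\le2\alpha$ only for pairs that are entirely open after the call.

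These answers involve only open coordinate vectors. So, conditionally on the method's random choices and on the vectors opened so far, each closed vector is uniform on the unit sphere of their orthogonal complement in $E$.

For a query or output $z$, let $z^\perp$ be its projection onto that complement, taken just before the call or output. By Chebyshev's inequality and a union bound,
$$|\langle z,e\rangle|\le\frac\alpha9\|z^\perp\|\quad\text{for every such }z\text{ and every vector }e\text{ closed at that time},\tag{16}$$
except with probability at most
$$\frac{81(m+1)(T+N+1)}{\alpha^2(\dim E-m-2)}.$$
Choose $\dim E$ so that this is less than $1/4$.

On the event (16), the simulated answers are the true ones. For an evaluation at $z\in C_r$, we have $\|z\|\le9$, so $z\in W$ and (B2) applies.

For a projection, the optimality conditions show that the simulated answer is $y=\tau P_Ez$ plus a combination of the retained constraint normals, with $0<\tau\le1$. By (16), for small $\alpha$, the part of $z^\perp$ orthogonal to all $m+2$ coordinate vectors has norm at least $\|z^\perp\|/2$. Since $\|y\|\le3$, it follows that $\tau\|z^\perp\|\le6$. By (B1) and (16), both coordinates of $y$ in each omitted pair have modulus at most $\alpha$. Hence $y\in C$, and $y=P_Cz$.

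On this event, the true run therefore either evaluates $F$ outside $C_r$ or agrees with the simulation. In the second case its output is outside $C$ or has $|\zeta|\le\alpha$, so it fails by Step 2. Averaging over the rotation gives one instance on which the method fails with probability at least $3/4$. □

*Proof of Theorem 1.1*(ii). If a $(T,N)$-method exists, Lemma 4.3 shows that every barrier has depth less than $12\varepsilon\delta=1728/\kappa$.

Lemma 4.2 then gives $N=\Omega(\kappa)$. Lemma 4.1 with $t=1$ and $n=T$ has $\Lambda^2\le2T$, which gives $T=\Omega(\kappa^2)$. Lemma 4.1 with $n=2N$ and $t=\lceil T/N\rceil$ has $nt\le2T+2N$, so
$$4N+46\,Tr\sqrt N\ge\Lambda^2=\Omega(\kappa^2).$$
One of the two terms on the left is therefore $\Omega(\kappa^2)$, which is the third bound. □

**Remark 4.1** The product $\varepsilon\delta$ does not arise when the equilibrium problem is a minimization problem. If $f(x,y)=\varphi(y)-\varphi(x)$ and Problem 1.1 is solvable, then $\varphi$ and $\psi$ have a common minimizer on $C$. It suffices to minimize $\varphi+(\varepsilon/\delta)\psi$ to accuracy $\varepsilon$. For $\varepsilon\le M\delta$, this takes $O(M^2D^2/\varepsilon^2)$ subgradients. By Theorem 1.1(ii), paramonotonicity does not give this advantage.

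## 5 Conclusions

Under the hypotheses of Theorem 1.1, the split problem requires $\Theta(\kappa^2)$ subgradients, where $\kappa=MD^2/(\varepsilon\delta)$. Among methods attaining this order, the optimal number of projections is $\Theta(\min\{\kappa^2,\kappa+D^2/r^2\})$. For these methods, extending the bifunction by $D/\kappa$ saves at most a constant factor. An extension of order $D/\sqrt\kappa$ is necessary and sufficient for the full quadratic saving.

For $T$ much larger than $\kappa^2$, parts (ii) and (iii) do not match in general, and we have not determined the exact trade-off between the two oracles.
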